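# Multi-stage Cost-sensitive Classification Risk Bounds: The Best Calibration Function of a Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive classification can be solved by minimizing one surrogate risk, and a calibration function says how accurately that risk must be minimized. We determine, up to constant factors in the exponent, the best possible calibration function when $H$ decisions among $K$ labels are made in sequence in a Markov decision process. We consider all $[0,1]$-valued losses, convex or not, that see $k$ consecutive transitions generated by uniformly random labels. The state spaces are arbitrary, and every policy has $L^2$ concentrability at most $C$, where $(10KH)^{12}\le C\le K^H$. For a target excess risk between $1/C$ and $1/4$, the surrogate accuracy required is $K^{-\Theta(H)}$ for single transitions and $\exp(-\Theta(\sqrt{H\ln K\ln C}))$ for whole trajectories. We also give the exponent for every intermediate $k$. In particular, polynomial coverage does not give any such loss a risk bound that is polynomial in the horizon. The losses that attain these rates are explicit, but not convex.

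## 1. Introduction

Most classifiers are trained by minimizing the expectation of a surrogate loss. A *calibration function* justifies this practice: it gives a number $\delta(\varepsilon)$ such that surrogate excess risk below $\delta(\varepsilon)$ forces true excess risk below $\varepsilon$ (Bartlett et al., 2006; Steinwart, 2007). Ávila Pires et al. (2013) studied calibration functions for the loss of Lee et al. (2004) when the label costs are random and depend on the input.

Such costs arise in reinforcement learning, where labels are actions and the cost of an action depends on later decisions (Lagoudakis & Parr, 2003; Lazaric et al., 2010). It is natural to ask whether one surrogate can handle all the decisions together. The known methods with guarantees polynomial in the horizon do something else. They solve a sequence of problems, add an inner maximization, or draw two successors of the same state. Jiang & Xie (2025, Section 3.2) single out a consistent global loss as an ingredient that reinforcement learning lacks. Existing negative results concern particular objectives, particular families of losses, or restricted function classes.

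The main result of this paper settles the question for bounded losses under $L^2$ coverage. We allow any parameter set, any loss with values in $[0,1]$, and any rule for turning a parameter into a policy. We then find the order of $\log(1/\delta)$ for the best choice, jointly in the horizon, the number of labels, the coverage coefficient, and the number of consecutive transitions that the loss sees.

The result has two main consequences. For losses of single transitions, polynomial coverage gives the same order of exponent as no coverage assumption at all, so every such loss is exponentially worse than double sampling. For losses of whole trajectories, polynomial coverage does help. The factor $K^H$ of importance sampling can be reduced to a subexponential one, but not to a polynomial one.

These statements concern calibration functions that hold regardless of the size of the state spaces. They are not sample complexity lower bounds.

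Section 2 defines the problem and states the bounds. Section 3 proves the limit that applies to every loss, and Section 4 constructs the losses that match it. Section 5 discusses related work. The appendices contain the remaining proofs in full.

## 2. Risk Bounds for Multi-stage Cost-sensitive Classification

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal S_1,\dots,\mathcal S_H$ be measurable spaces, and put $\mathcal S_{H+1}=[0,1]$. A *problem* $P$ consists of a law for $S_1$ and Markov kernels that generate $S_{h+1}$ from the state $S_h$ and the label $A_h\in\mathcal K$. The final state $Y=S_{H+1}$ is the cost.

A policy $\pi$, possibly randomized, chooses the labels. Its risk is $\mathcal R_P(\pi)=\mathbb E^\pi[Y]$, and we write $\mathcal R_P^*=\min_\pi\mathcal R_P(\pi)$. The case $H=1$ is cost-sensitive classification with $c(x,a)=\mathbb E[Y\mid S_1=x,A_1=a]$.

The data are generated with independent, uniformly random labels. Expectations without a superscript, $L^2$ norms $\|\cdot\|$, and standard deviations $\sigma(\cdot)$ refer to this process. Let $\mu_h$ be the law of $S_h$ in the data and $\mu_h^\pi$ its law under $\pi$. We measure coverage by the $L^2$ concentrability coefficient (cf. Farahmand et al., 2010; Xie & Jiang, 2020),
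$$
C(P)=\sup_\pi\max_{h\le H}\left\|\frac{d\mu_h^\pi}{d\mu_h}\right\|^2 .
$$
The density is at most $K^{h-1}$ and has mean one, so $C(P)\le K^H$ always holds.

### 2.1. Surrogate Losses

For $1\le k\le H$ and $h\le H-k+1$, call $Z_h=(S_h,A_h,\dots,A_{h+k-1},S_{h+k})$ a *window*.

**Definition 2.1.** A *$k$-step surrogate* consists of a set $\Theta$, a map $f$ from $\Theta$ to policies, and a loss $L(\theta,h,z)\in[0,1]$ that is measurable in $z$. Its risk and its optimal risk are
$$
\mathcal L_P(\theta)=\frac1{H-k+1}\sum_{h}\mathbb E\,L(\theta,h,Z_h),\qquad \mathcal L_P^*=\inf_{\theta\in\Theta}\mathcal L_P(\theta).
$$
It is *$(\varepsilon,\delta)$-calibrated* on a family of problems if, for all $P$ in the family and all $\theta$,
$$
\mathcal L_P(\theta)-\mathcal L_P^*<\delta\quad\Longrightarrow\quad \mathcal R_P(f(\theta))-\mathcal R_P^*<\varepsilon .
$$

The parameter $\theta$ may contain any number of scoring functions, value functions or transition models. Some normalization is needed, since multiplying $L$ by a constant multiplies $\delta$ by the same constant.

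**Definition 2.2.** Given $H$, $K$ and $C$, let $\delta_k^*(\varepsilon)$ be the supremum of the numbers $\delta$ with the following property. For every choice of state spaces, some $k$-step surrogate is $(\varepsilon,\delta)$-calibrated on all problems over these spaces with $C(P)\le C$.

The surrogate may thus depend on the state spaces and on $H,K,C,\varepsilon$.

### 2.2. Risk Bounds

**Theorem 2.1 (Best calibration function).** *Let $K\ge2$, $1\le k\le H$, $(10KH)^{12}\le C\le K^H$ and $1/C\le\varepsilon\le1/4$. Put $n=\log_KC$ and*
$$
\Gamma=\begin{cases}H,& k\le n,\\ Hn/k,& n\le k\le\sqrt{Hn},\\ \sqrt{Hn},& k\ge\sqrt{Hn}.\end{cases}
$$
*Then*
$$
K^{-22\,\Gamma}\le\delta_k^*(\varepsilon)\le K^{-\Gamma/100}.
$$

Table 1 illustrates the theorem. Its last row lies outside Definition 2.1 and is a known result, included for comparison (see Section 5).

| What the loss sees | $\log(1/\delta)$ for the best loss |
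|---|---|
| One transition | $\Theta(H)$ |
| $k$ transitions, $\log H\le k\le\sqrt{H\log H}$ | $\Theta(H\log H/k)$ |
| The whole trajectory | $\Theta(\sqrt{H\log H})$ |
| One transition with two independent successors | $O(\log H)$ |

*Table 1. The case $K=2$, $C=(20H)^{12}$, $\varepsilon=1/4$, for large $H$.*

The right-hand inequality comes from the following theorem, which is proved in Section 3.

**Theorem 2.2.** *Let $r,m,d$ be positive integers such that $q=K^r\ge10H$ and $r+d(3r+m+2)\le H$. There is a finite family of problems, with common finite state spaces, common marginals $\mu_h$ and $C(P)\le q^{12}$, for which the following holds. If a $k$-step surrogate is $(\varepsilon,\delta)$-calibrated on the family and $\varepsilon\le1/4$, then*
$$
\delta\le\frac1{q^d-1}+\eta,\qquad\text{where}\quad \eta=\begin{cases}0,&k\le m,\\4dK^{-m},&k>m.\end{cases}
$$

*Proof of Theorem 2.1.* Let $\kappa=\max\{n,\min\{k,\sqrt{Hn}\}\}$, so that $\Gamma=Hn/\kappa$. The assumptions give $12\le n\le\kappa\le\Gamma\le H$.

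For the right-hand inequality, take
$$
r=\lfloor n/12\rfloor,\qquad m=\min\{k,\lfloor\sqrt{Hn}/2\rfloor\},\qquad d=\left\lfloor\frac{H-r}{3r+m+2}\right\rfloor .
$$
Then $q\ge C^{1/12}/K\ge10H$ and $q^{12}\le C$. Also $4r+m+2\le6r+m\le H$, so $d\ge1$.

From $H-r\ge11H/12$ and $3r+m+2\le17\kappa/12$ we get $d\ge11H/(34\kappa)$. Since $r\ge n/24$, it follows that $rd\ge\Gamma/75$. As $q^d\ge120$,
$$
\frac1{q^d-1}\le\tfrac12q^{-3d/4}\le\tfrac12K^{-\Gamma/100}.
$$
If $k>m$, then $\kappa\ge\sqrt{Hn}/2$, and hence $m\ge\Gamma/4-1$. In that case
$$
\eta\le4HK\cdot K^{-\Gamma/4}\le K^{n/12-\Gamma/4}\le K^{-\Gamma/6}\le\tfrac12K^{-\Gamma/100}.
$$
Theorem 2.2 now gives the claim.

For the left-hand inequality, suppose first that $k\le n$. Theorem 4.1 gives
$$
\delta_k^*(\varepsilon)\ge K^{-4n-16H-20}\ge K^{-22H}.
$$
If $k>n$, apply Theorem 4.2 with block length $\ell=\min\{k,\lceil\sqrt{Hn}\rceil\}\in[\kappa,2\kappa]$. We have $\varepsilon^2/(28H^2C)\ge C^{-4}$, $2H\le C$ and $\lceil H/\ell\rceil\le2H/\kappa$. Therefore $\delta_k^*(\varepsilon)\ge K^{-16\Gamma-n-2\kappa}\ge K^{-19\Gamma}$. ∎

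## 3. Proof of Theorem 2.2

We construct sets of problems $\mathcal P_0,\dots,\mathcal P_{N-1}$, where $N=q^d$, with two properties. First, no policy is good for both a problem in $\mathcal P_t$ and a problem in $\mathcal P_{t+1}$. Second, the window laws of each problem in $\mathcal P_t$ are nearly averages of window laws from $\mathcal P_{t+1}$.

The optimal surrogate risk is concave in the window laws. Calibration will therefore force it to fall by almost $\delta$ at each increase of $t$, although it stays in $[0,1]$. The difficulty is to make $N$ exponentially large while *all* policies remain covered.

### 3.1. The Problems

Take the complete $q$-ary tree of depth $d$, and number its leaves $0,\dots,N-1$ from left to right. Write $(v,j)$ for the edge from node $v$ to its $j$-th child, with $j\in\mathbb Z_q$.

A *fresh* variable is drawn independently of everything before it. A fresh bit equals $1$ with probability $1/q$. All other fresh variables are uniform on their ranges. We identify strings of $r$ labels with elements of $\mathbb Z_q$.

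**Switches.** A switch answers a query $s\in\{1,\dots,K^m\}$ with an element of $\mathbb Z_q$. An *open* switch gives a fresh answer every time. A *closed* switch has a fixed table $\omega$ and answers $\omega(s)$. The tables are part of the transition kernels, not of the state.

Every edge has two switches. Suppose that the leaves below an edge are $l,\dots,l'$. At index $t$, its switches are set as follows.

| Condition | Type of edge | First switch | Second switch |
|---|---|---|---|
| $t<l$ | future | open | open |
| $l\le t\le l'$ | active | closed | open |
| $t>l'$ | past | closed | closed |

**Tag steps.** In a tag step, the state contains a variable $U_v$ and a fresh tag $\tau_v\in\mathcal K$ for each node $v$ in one layer of the tree. After the label $a$ is chosen, $U_v$ is kept if $\tau_v=a$ and is replaced by a fresh copy otherwise. The tags are then discarded.

**An episode.** The first state contains a fresh $x_u\in\mathbb Z_q$ for each leaf $u$. The first $r$ labels are recorded in the state and form an element $a_0\in\mathbb Z_q$. The last of these transitions replaces the state by the bits $y_u=\mathbb I\{x_u=a_0\}$.

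There follow $d$ *rounds*. Each round replaces the bits of one layer by bits of the parent layer, in four parts.

1. *Selection ($3r$ steps).* At the start, the state also contains a fresh $z_v\in\mathbb Z_q^2$ for each parent $v$. The labels are recorded and form a pair $(j,a)\in\mathbb Z_q\times\mathbb Z_q^2$. The last transition does the following for every $v$:
   - It sets $y_v$ to the bit of the $j$-th child if $z_v=a$, and to a fresh bit otherwise.
   - It draws a fresh query $s_v$ and obtains the answers $\xi_v\in\mathbb Z_q^2$ of the two switches of $(v,j)$.
   - It replaces $z_v$ by $z_v-a+\xi_v$.

   Only $j$ and the triples $U_v=(y_v,z_v,s_v)$ are retained.
2. *Delay ($m$ steps).* These are tag steps on the triples $U_v$. The value $j$ is retained.
3. *Test (one step, label ignored).* The switches of $(v,j)$ are queried at the current $s_v$ and give answers $\xi_v'$. The bit $y_v$ is kept if the first coordinate of $z_v-\xi_v'$ is zero and the second is nonzero. Otherwise it is replaced by a fresh bit. Only the bits are retained.
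4. *Exit (one step).* This is a tag step on the bits.

The cost $Y$ is one minus the bit of the root. If the episode is shorter than $H$, we append steps that only copy this bit.

Let $\mathcal P_t$ consist of these problems at index $t$, over all choices of tables. The family in Theorem 2.2 is $\bigcup_t\mathcal P_t$. A *successor* of $P\in\mathcal P_t$ is a member of $\mathcal P_{t+1}$ that keeps all the tables of $P$.

For an edge $e=(v,j)$, let $\pi_e$ be the rule that selects $(j,z_v)$ and plays $\tau_v$ in every tag step of the round. Up to the ignored label, this is the only way to keep the bit of the child from being replaced during the round. Under $\pi_e$, a coordinate of $z_v-\xi_v'$ at the test is zero if its switch is closed, and uniform if it is open. The bit therefore survives with probability
$$
\rho_e=\begin{cases}q^{-1}(1-q^{-1}),&e\text{ future},\\1-q^{-1},&e\text{ active},\\0,&e\text{ past}.\end{cases}\tag{1}
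$$

### 3.2. Properties of the Problems

The next five lemmas are proved in Appendix A. The first says that closing a switch with a random table is nearly invisible in a window.

**Lemma 3.1.** *All the problems have the same marginals $\mu_h$. For $P\in\mathcal P_t$ with $t<N-1$, the law of any window under $P$ is within total variation distance $\eta$ of the uniform average of its laws under the successors of $P$.*

A good policy at index $t$ must choose $a_0=x_t$ and carry the resulting bit along the active edges. This makes consecutive indices incompatible.

**Lemma 3.2.** *For all $P\in\mathcal P_t$, $P'\in\mathcal P_{t+1}$ and $\pi$,*
$$
\big(\mathcal R_P(\pi)-\mathcal R_P^*\big)+\big(\mathcal R_{P'}(\pi)-\mathcal R_{P'}^*\big)\ge\tfrac12 .
$$

We turn to coverage. Maximizing over one label can multiply the norm of a function by $\sqrt K$, and we must show that these factors do not accumulate.

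Let $\varphi$ be a function of independent bits with mean $p=1/q$. Let $\partial_u\varphi$ be the difference between its values at $y_u=1$ and $y_u=0$, and define the total influence
$$
I(\varphi)=p(1-p)\sum_u\|\partial_u\varphi\|^2 .
$$

**Lemma 3.3.** *Consider a tag step that takes independent variables $U=(U_v)$, distributed like their fresh copies, to $U'$. Define*
$$
(T\varphi)(U)=\mathbb E_\tau\max_a\mathbb E[\varphi(U')\mid U,\tau,a].
$$
*Then $\|T\varphi-\mathbb E\varphi\|\le\sigma(\varphi)$. If the $U_v$ are bits, then also $I(T\varphi)\le\sigma(\varphi)^2$.*

**Lemma 3.4.** *Let $\varphi$ be a function of the state at some point of a round, or of the output bits of the round. Let $(G\varphi)(y)$ be the largest expectation of $\varphi$ that a policy can achieve from the input bits $y$. Then*
$$
\|G\varphi\|\le\Lambda\|\varphi\|,\qquad\Lambda=2(m+1)q^{3/2}.
$$
*If $\varphi$ is a function of the output bits, then also $\sigma(G\varphi)\le\sigma(\varphi)$.*

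The second inequality is the important one. It holds because each input bit can affect the outcome only along the rule $\pi_e$ that protects it.

**Lemma 3.5.** *Every problem in the family satisfies $C(P)\le q^{12}$.*

*Proof of Theorem 2.2.* The statements about marginals and coverage follow from Lemmas 3.1 and 3.5. We may assume $\delta>0$.

Fix $P\in\mathcal P_t$ with $t<N-1$, and fix $0<\gamma<\delta$. Choose $\theta$ with $\mathcal L_P(\theta)<\mathcal L_P^*+\gamma$. By calibration, $f(\theta)$ has excess risk below $1/4$ in $P$. By Lemma 3.2, its excess risk is above $1/4$ in every successor $P'$. Applying calibration to $P'$ gives $\mathcal L_{P'}(\theta)\ge\mathcal L_{P'}^*+\delta$.

Average over the successors and use Lemma 3.1 and $L\in[0,1]$:
$$
\min_{P'}\mathcal L_{P'}^*+\delta\le\mathcal L_P(\theta)+\eta\le\mathcal L_P^*+\gamma+\eta .
$$
Letting $\gamma\to0$, we find a successor with $\mathcal L_{P'}^*\le\mathcal L_P^*-(\delta-\eta)$. Start in $\mathcal P_0$ and repeat this $N-1$ times. All optimal risks lie in $[0,1]$, so $(N-1)(\delta-\eta)\le1$. ∎

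**Remark 3.1 (Unbounded losses).** When $k\le m$, the averaging in Lemma 3.1 is exact, and the proof needs only $0\le\mathcal L_P^*\le1$. It then covers every nonnegative loss with $L(\theta_0,\cdot,\cdot)\le1$ for some $\theta_0$. This corresponds to the usual convention that a margin loss equals one at zero.

**Remark 3.2 (Batches).** When $k\le m$, it does not help to let a bounded loss see a fixed number $b$ of independent windows. Take $M$ disjoint copies of the construction, each with its own tables, and start in a uniformly random copy. Lemmas 3.2 and 3.5 persist by averaging over the copies. The averaging in Lemma 3.1 is exact on batches whose windows come from different copies. Theorem 2.2 therefore holds with $\eta=b^2/M$, and $M$ is arbitrary.

## 4. Calibration Functions for the Matching Losses

Both constructions minimize an objective $\mathcal E(\theta)$ that is a sum of expectations of nonnegative terms, each involving at most $k$ consecutive transitions. Suppose that the suprema of the terms add up to at most $W$. Assign each term to one window that contains it, and divide by $W$. This gives a $k$-step surrogate with
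$$
\mathcal E(\theta)-\inf\mathcal E\le WH\,\big(\mathcal L_P(\theta)-\mathcal L_P^*\big).\tag{2}
$$
The two theorems below are proved in Appendix B.

**Single transitions.** In a squared temporal-difference loss, each stage gains by reducing the variance of its regression target. This biases the estimate at the next stage. We keep a sequence of estimates and regress only on their consecutive differences. The pressure on a late estimate is then proportional to a small difference, and the bias decays geometrically along the sequence.

Put $\beta=2\sqrt K$ and $\lambda=1/(200K)$. Let $J$ be the least integer with $2^J\ge6\beta^H/\varepsilon$. The parameter consists of measurable scoring functions $\theta_h^{ij}:\mathcal S_h\times\mathcal K\to[-1,1]$ for $h\le H$ and $0\le i\le j\le J$. Define
$$
Q_h^j=\sum_{i\le j}\theta_h^{ij},\qquad V_h^j(s)=\operatorname{clip}_{[0,1]}\min_aQ_h^j(s,a),\qquad \Delta_h^i=V_h^i-V_h^{i-1},
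$$
with the conventions $V_h^{-1}=0$ and $V_{H+1}^j=Y$ for $j\ge0$. The objective is
$$
\mathcal E(\theta)=\sum_{h=1}^H\lambda^{H-h}\sum_{0\le i\le j\le J}2^{-i-j}\,\mathbb E\big(\theta_h^{ij}(S_h,A_h)-\Delta_{h+1}^i(S_{h+1})\big)^2.\tag{3}
$$
The policy $f(\theta)$ chooses a label that minimizes $Q_h^J(S_h,\cdot)$.

**Theorem 4.1.** *For every $k\ge1$ and $0<\varepsilon\le1$, the surrogate obtained from (3) is $(\varepsilon,\delta)$-calibrated on all problems, with*
$$
\delta=\varepsilon^4K^{-16H-20}.
$$

**Longer windows.** Here we use importance weights within blocks and regression between blocks. An importance weight can be large, but its mean is one. Its size is therefore paid for once, in the normalization, and not once per block.

Divide the stages into $B=\lceil H/\ell\rceil$ consecutive blocks of length at most $\ell$. Let $X_b$ be the first state of block $b$, and put $X_{B+1}=Y$. The parameter consists of a deterministic Markov policy $\pi$, which is the output of $f$, and measurable $[0,1]$-valued functions $u_1,\dots,u_B$. Put $u_{B+1}(Y)=Y$ and
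$$
w_b=\prod_{h\in\text{block }b}K\,\mathbb I\{A_h=\pi_h(S_h)\}.
$$
Define
$$
E_{2b-1}=\mathbb E\big[w_b\,(u_b(X_b)-u_{b+1}(X_{b+1}))^2\big],\qquad E_{2b}=\mathbb E\big[w_b\,u_{b+1}(X_{b+1})\big].
$$
With $\alpha=\varepsilon^2/(28H^2C)$, the objective is
$$
\mathcal E=\sum_{i=1}^{2B}\alpha^{2B-i}E_i.\tag{4}
$$

**Theorem 4.2.** *For every $1\le\ell\le k$, $C\ge1$ and $0<\varepsilon\le1$, the surrogate obtained from (4) is $(\varepsilon,\delta)$-calibrated on all problems with $C(P)\le C$, with*
$$
\delta=\frac1{2HK^\ell}\left(\frac{\varepsilon^2}{28H^2C}\right)^{2\lceil H/\ell\rceil}.
$$

## 5. Related Work

The framework of calibration functions comes from Bartlett et al. (2006) and Steinwart (2007). Ávila Pires et al. (2013) and Ávila Pires & Szepesvári (2016) apply it to particular losses for one multiclass decision. Osokin et al. (2017) argue that calibration functions should be compared under a normalization, and that exponentially small ones give weak guarantees. We adopt this view and optimize over the loss.

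The double-sampling problem goes back to Baird (1995). With two independent successors, the squared Bellman residual is the expectation of a bounded loss. Error propagation (Xie & Jiang, 2020; Duan et al., 2021) then gives a calibration function polynomial in $\varepsilon/(HKC)$, which is the last row of Table 1. Antos et al. (2008) replace the second successor by an inner maximization, so their objective is not an expected loss. The kernel loss of Feng et al. (2019) uses pairs of independent transitions, and its bounded versions fall under Remark 3.2.

Sutton & Barto (2018, Section 11.6) and Duan et al. (2021) prove negative results about learning or minimizing the Bellman error from single successors. These leave other objectives open. Foster et al. (2022) and Jia et al. (2024) prove sample complexity lower bounds for learners that are given a class containing the true value function. Their use of hidden random assignments in large state spaces is a precedent for our tables. In Theorem 2.2 there is no restricted function class, and the population risk is known exactly.

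For dynamic treatment regimes, Laha et al. (2021; 2025) show that broad families of concave surrogate objectives are inconsistent, and they construct consistent nonconcave ones. Their objectives use importance weights for the whole trajectory (cf. Precup et al., 2000), which have size $K^H$ in our setting. Normalized importance sampling itself has $\delta=\varepsilon K^{-H}$. Theorem 4.2 improves on this for Markov problems with good coverage.

Several of the tools are borrowed. Bounding the length of a separated martingale by the range of a concave function is classical in Banach space geometry (Pisier, 1975). The Hoeffding decomposition and total influence are standard (O'Donnell, 2014). Estimating consecutive differences is the idea behind multilevel Monte Carlo (Giles, 2008). The backward ordering in (4) imitates policy search by dynamic programming (Bagnell et al., 2003), and its analysis ends with a telescoping argument like that of Xie & Jiang (2020).

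We leave three questions open: whether convex losses attain the rates of Theorem 2.1, what happens for $C<(10KH)^{12}$, and whether the negative result persists when the density ratios of all policies are bounded in supremum norm.

## Appendix

## A. Proofs

We regard every potential fresh variable as drawn at its step, whether or not it is used. An episode is then a deterministic function of these variables and the labels.

*Proof of Lemma 3.1.* Fix the whole sequence of labels. We claim that at every stage the node variables in the state are mutually independent and have the laws of fresh variables.

This holds for the $x_u$ and for the leaf bits. In the selection step, $y_v$ is chosen between two bits of mean $1/q$ by a rule independent of both. The new $z_v$ is a translate of the old uniform $z_v$ by a quantity independent of it. So $y_v$, $z_v$ and $s_v$ are independent with the stated laws. Tag steps preserve the product law. The test again chooses between two bits by a rule independent of both. Different nodes use disjoint variables, which proves the claim.

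It follows that $\mu_h$ is the product of these laws with the uniform law of the recorded labels. In particular, $\mu_h$ does not depend on the switches.

Now close a single open switch, on an edge from node $v$, with a uniformly random table $\omega$. The probability of a window is the marginal probability of its first state, times $K^{-k}$, times the probabilities of its transitions. At most two of these factors depend on $\omega$:

- the last selection transition, through $\omega(s)$, where $s$ is the query drawn for $v$;
- the test transition, through $\omega(s')$, where $s'$ is the query held by $v$ at the test.

Averaging either factor over its table entry gives the corresponding factor for an open switch.

If $k\le m$, no window contains both transitions, so the averaged law equals the open law. If a window does contain both, then $s$ and $s'$ are visible in it. On the event $s\ne s'$ the two table entries are independent, so the two laws agree pointwise there. Their total variation distance is thus at most the probability that $s=s'$. The query survives the delay with probability $K^{-m}$, and a replaced query equals $s$ with probability $K^{-m}$. The distance is therefore at most $2K^{-m}$.

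Passing from $t$ to $t+1$ closes at most two switches in each of the $d$ layers. Close them one at a time, and use the triangle inequality and the convexity of total variation. ∎

*Proof of Lemma 3.2.* Let $P\in\mathcal P_t$. Consider the policy that chooses $a_0=x_t$ and then follows $\pi_e$ along the active edges. By (1), it makes the root bit equal to $1$ with probability at least $(1-1/q)^d$. Hence $\mathcal R_P^*\le H/q$.

Now take any policy $\pi$. In each round, consider the ancestor $v$ of leaf $t$ whose bit is being computed. Call the round *lucky* if one of two events occurs.

The first event is that one of the $m+3$ potential fresh bits for $v$ equals $1$. Its probability is at most $(m+3)/q$.

The second event is that the bit of a child of $v$ survives along an edge that is not active. This is impossible for a past edge. For a future edge, the fresh answer of the first switch at the test must equal a value that is already determined. So this event has probability at most $1/q$.

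If no round is lucky and the root bit is $1$, then the bit of leaf $t$ was $1$. Since $d(m+4)\le H$,
$$
\mathcal R_P(\pi)-\mathcal R_P^*\ge1-\mathbb P^\pi(a_0=x_t)-2H/q .
$$
The same bound holds for $P'$ with $x_{t+1}$ in place of $x_t$. The first $r$ steps involve no switches, so the joint law of $a_0$ and $(x_u)$ is the same in both problems. Moreover,
$$
\mathbb P^\pi(a_0=x_t)+\mathbb P^\pi(a_0=x_{t+1})\le1+\mathbb P(x_t=x_{t+1})=1+1/q .
$$
The two excess risks therefore add up to at least $1-(4H+1)/q\ge1/2$. ∎

*Proof of Lemma 3.3.* The operator $T$ commutes with adding constants, so we may assume $\mathbb E\varphi=0$.

Write the Hoeffding decomposition $\varphi=\sum_{S\ne\emptyset}\varphi_S$. Its terms are orthogonal, $\varphi_S$ depends only on the coordinates in $S$, and averaging over any one of those coordinates annihilates $\varphi_S$. For functions of bits,
$$
p(1-p)\|\partial_v\varphi\|^2=\sum_{S\ni v}\|\varphi_S\|^2,\qquad\text{and hence}\qquad\sigma(\varphi)^2\le I(\varphi).\tag{5}
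$$

Given the tags, the expected value of $\varphi(U')$ after label $a$ is
$$
F_a=\sum_{\emptyset\ne S\subseteq\{v:\tau_v=a\}}\varphi_S(U).
$$
Thus $(T\varphi)^2\le\mathbb E_\tau\sum_aF_a^2$. All the tags in $S$ agree with probability $K^{1-|S|}$, so
$$
\|T\varphi\|^2\le\sum_SK^{1-|S|}\|\varphi_S\|^2\le\sigma(\varphi)^2 .
$$

The bit $y_v$ enters $F_a$ only when $a=\tau_v$. Therefore $|\partial_vT\varphi|\le\mathbb E_\tau|\partial_vF_{\tau_v}|$. Jensen's inequality and (5) give
$$
I(T\varphi)\le\sum_S|S|\,K^{1-|S|}\|\varphi_S\|^2\le\sigma(\varphi)^2,
$$
because $sK^{1-s}\le1$ for all integers $s\ge1$. ∎

*Proof of Lemma 3.4.* By dynamic programming, $G$ is a composition of one-step maximizations and of averages over fresh variables. The averages do not increase the norm.

Any one-step maximization multiplies the norm by at most $\sqrt K$, because
$$
\big(\max_a\mathbb E[\varphi\mid s,a]\big)^2\le\sum_a\mathbb E[\varphi^2\mid s,a].
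$$
The selection steps thus contribute a factor of at most $K^{3r/2}=q^{3/2}$. The test involves no choice and contributes a factor of at most one.

By Lemma 3.3, a tag step does not increase the standard deviation, and it moves the mean by at most the standard deviation. Consequently, for $i\ge1$,
$$
\|T^i\varphi\|\le\|T^i\varphi-\mathbb ET^{i-1}\varphi\|+|\mathbb ET^{i-1}\varphi|\le|\mathbb E\varphi|+i\,\sigma(\varphi)\le(i+1)\|\varphi\| .
$$
Apply this to the delay, separately for each value of $j$, and to the exit step. The factors are at most $m+1$ and $2$, which proves the first claim.

For the second claim, write $G\varphi=G_0\psi$. Here $\psi=T\varphi$ accounts for the exit step, and $G_0$ is the operator of the first three parts of the round. Fix an edge $e=(v,j)$ with child $u$. We show that
$$
\|\partial_uG_0\psi\|\le\rho_e\|\partial_v\psi\|.\tag{6}
$$

Take two inputs that differ only in $y_u$. Run an optimal deterministic policy from the input with the larger value of $G_0\psi$. From the other input, use the same fresh variables and the same labels. This second rule does not look ahead, so its expected payoff is at most the optimal value from that input.

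The dynamics only copy or replace bits, and never compute another variable from one. The two outputs therefore coincide unless $y_u$ survives, and in that case they differ only at $v$. Survival requires the labels to be those of $\pi_e$. On that event, the run is the one that $\pi_e$ produces from the same fresh variables. Writing $y'$ for the bits after the test, we obtain
$$
|\partial_uG_0\psi(y)|\le\mathbb E^{\pi_e}\big[\mathbb I\{y_u\text{ survives}\}\,|\partial_v\psi(y')|\ \big|\ y\big].
$$

Under $\pi_e$, survival is determined by the fresh answers of the open switches of $e$. These answers are independent of $y$ and of the output bits of the other nodes. Since $\partial_v\psi(y')$ depends only on those other bits, the right-hand side equals
$$
\rho_e\,\mathbb E^{\pi_e}\big[\,|\partial_v\psi(y')|\ \big|\ y\big].
$$
The labels of $\pi_e$ are independent of the inputs and the fresh variables of the other nodes. By the proof of Lemma 3.1, the outputs of those nodes have the product law whenever $y$ does. Jensen's inequality now gives (6).

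Each node has at most one active edge to a child. So (1) gives
$$
\sum_j\rho_{(v,j)}^2\le(1-1/q)^2+1/q\le1 .
$$
Summing the squares of (6) over all edges yields $I(G_0\psi)\le I(\psi)$. By (5) and Lemma 3.3,
$$
\sigma(G\varphi)^2\le I(G_0\psi)\le I(T\varphi)\le\sigma(\varphi)^2 .\qquad∎
$$

*Proof of Lemma 3.5.* During the first $r$ steps, and for the leaf bits that they produce, the density ratio of any policy is at most $K^r=q$. In the padding steps the state is one bit, and the ratio is again at most $q$. In both cases its squared norm is at most $q$.

Now let $S_h$ lie in a round, and let $\varphi$ be any function of $S_h$. Going back to the start of that round gives a function $\psi$ of its input bits with $\|\psi\|\le\Lambda\|\varphi\|$.

The operator $G$ of a complete round commutes with adding constants. Lemma 3.4 therefore gives, for any function $\chi$ of its output bits,
$$
\sigma(G\chi)\le\sigma(\chi),\qquad|\mathbb EG\chi-\mathbb E\chi|\le\|G(\chi-\mathbb E\chi)\|\le\Lambda\,\sigma(\chi).
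$$
Going back through at most $d-1$ earlier rounds, we reach a function of the leaf bits. Its standard deviation is at most $\|\psi\|$, and its mean is at most $(1+(d-1)\Lambda)\|\psi\|$. By Cauchy–Schwarz, the first $r$ labels can raise its expectation by at most $\sqrt q\,\|\psi\|$. As $1+\sqrt q\le\Lambda$, every policy satisfies
$$
\mathbb E^\pi\varphi(S_h)\le d\Lambda^2\|\varphi\| .
$$
Taking $\varphi=d\mu_h^\pi/d\mu_h$, for which the left-hand side is $\|\varphi\|^2$, gives
$$
\|\varphi\|^2\le d^2\Lambda^4\le16H^6q^6\le q^{12}.\qquad∎
$$

## B. Proofs of Results for the Matching Losses

*Proof of Theorem 4.1.* Each square in (3) is at most $4$, and $\sum_{i\le j}2^{-i-j}\le8/3$. We may therefore take $W=16$ in (2).

Let $P_h$ denote conditional expectation given $(S_h,A_h)$, and let $Q_h^*,V_h^*$ be the optimal value functions. Put
$$
g_h^j=\Big(\sum_{i\le j}2^{j-i}\|\theta_h^{ij}-P_h\Delta_{h+1}^i\|^2\Big)^{1/2},\qquad\gamma=\max_{h,j}\,2^j\beta^{h-H}g_h^j .
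$$

*Step 1: the errors are controlled by $\gamma$.* We have $\sum_{i\le j}\Delta_{h+1}^i=V_{h+1}^j$. Cauchy–Schwarz then gives $\|Q_h^j-P_hV_{h+1}^j\|\le\sqrt2\,g_h^j$. Because the labels are uniform and clipping is 1-Lipschitz, $\|V_h^j-V_h^*\|\le\sqrt K\|Q_h^j-Q_h^*\|$. Thus
$$
\|Q_h^j-Q_h^*\|\le\sqrt2\,g_h^j+\sqrt K\,\|Q_{h+1}^j-Q_{h+1}^*\|,
$$
where the last term is absent for $h=H$. Since $\sqrt K/\beta=1/2$, summing a geometric series gives
$$
\|Q_h^j-Q_h^*\|\le3\gamma2^{-j}\beta^{H-h},\qquad\|V_h^j-V_h^*\|\le3\sqrt K\,\gamma2^{-j}\beta^{H-h}.\tag{7}
$$

*Step 2: if $\gamma>1$, the objective can be decreased.* Let $(h,j)$ attain the maximum in $\gamma$, and write $g=g_h^j=\gamma2^{-j}\beta^{H-h}$. Since $\gamma>1$, the second inequality in (7) also holds for the index $-1$.

For $i\in\{j,j+1\}$ and $i\le j'\le J$, inequality (7) and the definition of $\gamma$ give
$$
\|\Delta_h^i\|\le9\sqrt K\,g,\qquad\|\theta_{h-1}^{ij'}-P_{h-1}\Delta_h^i\|\le g_{h-1}^{j'}\le2\sqrt K\,g .
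$$
Since $\|\Delta_h^i-P_{h-1}\Delta_h^i\|\le\|\Delta_h^i\|$, it follows that
$$
\|\theta_{h-1}^{ij'}-\Delta_h^i\|\le11\sqrt K\,g.\tag{8}
$$
When $h=1$ there is no stage $h-1$, and these bounds are not needed.

Replace $\theta_h^{ij}$ by $P_h\Delta_{h+1}^i$ for all $i\le j$. The new functions take values in $[-1,1]$. The stage-$h$ part of (3) decreases by exactly $\lambda^{H-h}4^{-j}g^2$, and $V_h^j$ changes by at most $\sqrt{2K}\,g$ in norm.

The only other terms affected are those in (8). Each of their squared norms increases by at most $(22\sqrt2+2)Kg^2\le34Kg^2$. Their total weight is at most $\frac52\lambda^{H-h+1}4^{-j}$. The net decrease of $\mathcal E$ is therefore at least
$$
(1-85K\lambda)\,\lambda^{H-h}4^{-j}g^2\ge\tfrac12\lambda^H16^{-J},
$$
where we used $g>2^{-j}$.

*Step 3: conclusion.* Suppose that the surrogate excess risk is below $\lambda^H16^{-J}/(32H)$. By (2) and Step 2, $\gamma\le1$.

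Let $\pi=f(\theta)$. We use the performance difference identity, the bound $\|d\mu_h^\pi/d\mu_h\|\le K^{(h-1)/2}$, and (7):
$$
\begin{aligned}
\mathcal R_P(\pi)-\mathcal R_P^*&=\sum_h\mathbb E^\pi\big[Q_h^*(S_h,A_h)-V_h^*(S_h)\big]\\
&\le2\sum_h\mathbb E^\pi\max_a|Q_h^J-Q_h^*|(S_h,a)\\
&\le2\sum_hK^{h/2}\|Q_h^J-Q_h^*\|\le6\cdot2^{-J}\beta^H\sum_{h=1}^H2^{-h}<\varepsilon .
\end{aligned}
$$
Finally, $2^J\le12\beta^H/\varepsilon$, $H\le2^H$ and $K\ge2$ imply
$$
\frac{\lambda^H16^{-J}}{32H}\ge\frac{\varepsilon^4}{2^{20}(6400K^3)^H}\ge\varepsilon^4K^{-16H-20}.\qquad∎
$$

*Proof of Theorem 4.2.* We have $w_b\le K^\ell$ and $\alpha\le1/2$, so we may take $W=2K^\ell$ in (2). Surrogate excess risk below $\delta$ then implies $\mathcal E-\inf\mathcal E<\alpha^{2B}$.

Since $\mathbb E[w_b\mid X_b]=1$, every $E_i$ lies in $[0,1]$. Order the variables as $u_1,\pi^1,u_2,\pi^2,\dots$, where $\pi^b$ is the part of $\pi$ in block $b$. Then $E_i$ depends only on the $i$-th and later variables.

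Changing the $i$-th variable leaves the later terms of (4) unchanged. It raises the earlier terms by at most $2\alpha^{2B-i+1}$ in total. Hence such a change cannot lower $E_i$ by more than $3\alpha$, since it would otherwise lower $\mathcal E$ by more than $\alpha^{2B-i+1}\ge\alpha^{2B}$.

Let $F_b^\pi(x)=\mathbb E^\pi[u_{b+1}(X_{b+1})\mid X_b=x]$, and let $F_b^*$ be its pointwise minimum over policies. By backward induction, a single deterministic Markov policy attains this minimum. Applying the previous paragraph with $i=2b-1$ and $i=2b$ gives
$$
\|u_b-F_b^\pi\|^2\le3\alpha,\qquad\|F_b^\pi-F_b^*\|^2\le\mathbb E[F_b^\pi-F_b^*]\le3\alpha,
$$
where we used $0\le F_b^\pi-F_b^*\le1$.

Let $\pi^*$ be an optimal policy. Telescoping over the blocks, Cauchy–Schwarz and $C(P)\le C$ give
$$
\mathcal R_P(\pi)-\mathbb Eu_1=\sum_b\mathbb E^\pi[F_b^\pi-u_b]\le B\sqrt{3\alpha C}
$$
and
$$
\mathbb Eu_1-\mathcal R_P^*=\sum_b\mathbb E^{\pi^*}[u_b-F_b^{\pi^*}]\le\sum_b\mathbb E^{\pi^*}[u_b-F_b^*]\le2B\sqrt{3\alpha C}.
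$$
Adding the two bounds and using $B\le H$, we conclude that
$$
\mathcal R_P(\pi)-\mathcal R_P^*\le\sqrt{27H^2\alpha C}<\varepsilon .\qquad∎
$$
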